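# A 2/5 Barrier for Distributed Diversity Maximization with a Greedy Master

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbasi Zadeh, Ghadiri, Mirrokni, and Zadimoghaddam (2017) select $k$ features by maximizing the sum of their pairwise distances. Their algorithm, DDisMI, sends each feature to $C$ random machines, runs Greedy on every machine, and runs Greedy again on a master. They give an expected approximation factor of $8/25$ for large $C$. We show that the right constant is $2/5$. All our statements concern large $k$ and many machines.

For every fixed $C$, no choice of core-sets of any prescribed size takes a greedy master beyond $2/5$, provided that machines access the data through distances and share no randomness. This holds even for datasets under the mutual-information distance of DDisMI. Conversely, when first points and ties follow a fixed order, DDisMI achieves $2/5-4^{-C}/5-o(1)$ in expectation. Without its final comparison step, its factor for large $C$ is exactly $1/4$. With adversarial first points, it can fall to $2/7$.

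## Introduction

A common way to select a few representatives from a large dataset is to split the data at random, shrink each part to a *core-set*, and solve the problem on the union of the core-sets. Abbasi Zadeh et al. (2017) brought this approach to feature selection. They defined a metric on features that accounts for redundancy and relevance, and maximized the sum of pairwise distances with their algorithm DDisMI.

They obtained a factor of $1/4$, and a factor of $8/25$ when each feature is copied to many machines. The number of copies is called the *multiplicity*. On a single machine, Greedy achieves $1/2$. The gap between $8/25$ and $1/2$ could come from a loose analysis, from a poor choice of core-sets, or from the master's use of Greedy.

This paper separates these causes. Up to $2/5$, the gap is due to the analysis. The rest is due to the master, and changing the core-sets does not reduce it.

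### Our Contributions

We prove three results, each for large $k$ and sufficiently many machines.

- **A barrier for all core-sets.** Let each machine choose its core-set by any rule that uses the names and distances of its own points and private randomness. For every fixed multiplicity and core-set size, a greedy master achieves at most $2/5+\epsilon$ (Theorem 1). The hard instances are polynomial-size datasets, over large alphabets, under the distance of Abbasi Zadeh et al.
- **A matching analysis.** With first points and ties chosen by a fixed order, the expected factor of DDisMI approaches $2/5$ exponentially fast in the multiplicity (Theorem 2). Without multiplicity we obtain $7/20-\epsilon$, which already exceeds $8/25$. For fixed $C$, a gap of $4^{-C}/5$ remains between our bounds.
- **The price of two design choices.** Without the final comparison to the machines' own solutions, the factor for large multiplicity is exactly $1/4$. If first points are chosen adversarially, the factor is at most $2/7+\epsilon$ (Theorem 3).

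## Related Work

**Diversity Maximization.** Birnbaum and Goldman (2009) proved that Greedy, started anywhere, is a $1/2$-approximation in every metric space. We use this theorem below. A better factor in polynomial time would refute the planted clique conjecture (Bhaskara et al. 2016; Borodin, Lee, and Ye 2014).

**Composable Core-sets.** Indyk et al. (2014) and Aghamolaei, Farhadi, and Zarrabi-Zadeh (2015) gave constant factors for arbitrary partitions. Mirrokni and Zadimoghaddam (2015) and Barbosa et al. (2015) analyzed random partitions for submodular functions. Like Abbasi Zadeh et al., we borrow their idea of asking which optimal points a machine would reject. We also follow Abbasi Zadeh et al. in replacing rejected points by nearby selected ones.

Epasto, Mirrokni, and Zadimoghaddam (2019) later gave a different distributed algorithm whose factor tends to $1/2$. Thus $2/5$ is a limit of the greedy-master design, and we claim no new best factor for the problem itself. For this design, we know of no earlier barrier below $1/2$ and no earlier guarantee above $8/25$.

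**Information Distances.** Jakobsen (2014) showed that mutual information matrices need not be positive semidefinite. Hou (2026) embedded complete bipartite graphs into algorithmic information distance. The building block of our Lemma 1 is a Shannon-entropy counterpart of such an embedding.

## Modeling Hard Instances with Feature Vectors

A feature is a random variable on a uniformly chosen instance of the dataset, and so is the label $L$. For distinct features $u,v$, Abbasi Zadeh et al. use

$$\mathrm{Dist}(u,v)=\lambda\Big(1-\frac{I(u;v)}{H(u,v)}\Big)+(1-\lambda)\frac{\mathrm{MI}(u,L)+\mathrm{MI}(v,L)}2,$$

where MI is normalized mutual information. In any metric, $\mathrm{Div}(S)$ is the sum of distances over unordered pairs in $S$, and OPT is its maximum over sets of size $k$.

**Definition 1.** A *biclique distance* on $n$ points is obtained by mapping the points to vertices of $K_{n,n}$, not necessarily injectively, and taking graph distances.

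**Lemma 1.** *Let $1/\epsilon$ be an integer and $J=1/\epsilon^2$. Let $d=\frac\epsilon2\sum_{j=1}^Jd_j$ be a metric on $n$ points, where each $d_j$ is a biclique distance. There is a dataset with one feature per point and at most $(2n)^{4J}$ instances in which*

$$\mathrm{Dist}=2\epsilon\lambda\,\Phi(d),\qquad \Phi(t)=\frac{t}{1+\epsilon t}.$$

*A set of features determines the label if it contains a pair with $d_1=2$, and is independent of the label otherwise.*

*Proof.* Take a field $\mathbb F$ with $n\le|\mathbb F|\le 2n$, and index each side of the biclique by field elements. The instances are all tuples $(M_1,\dots,M_J)$ of $2\times2$ matrices over $\mathbb F$. If $d_j$ maps a point to the left vertex $t$, the $j$th coordinate of its feature is $(1,t)M_j$. For the right vertex $t$, it is $M_j(1,t)^{\top}$.

The linear forms of one vertex span a space of dimension 2. Those of two vertices span dimension 3 if the vertices are on opposite sides, and 4 if they are on the same side. In units of $\log|\mathbb F|$, we get $H(u)=2J$ and $H(u,v)=2J+2d(u,v)/\epsilon$. Hence $1-I(u;v)/H(u,v)=2\epsilon\Phi(d(u,v))$.

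Let the label be the lower right entry of $M_1$. This form lies in the span of two vertices on one side. It lies outside the span of one left and one right vertex. This proves the last claim, and shows that all MI terms vanish. □

Our instances have five classes: *background* $B$, *hidden* points $N$, *decoys* $A$, *visible* points $Y$, and *beacons* $F$. Table 1 gives the distances between distinct points. Here $x$ and $y=x+\epsilon$ are multiples of $\epsilon$ in $[1,5/4]$, and $\epsilon\le1/100$.

Table 1: The metric $d$.

| | $B$ | $N$ | $A$ | $Y$ | $F$ |
|---|---|---|---|---|---|
| $B$ | $1$ | $x$ | $y$ | $x+y$ | $3$ |
| $N$ | | $2x$ | $x+y$ | $2x+y$ | $3+x$ |
| $A$ | | | $y$ | $x$ | $3+y$ |
| $Y$ | | | | $2x$ | $3+x$ |
| $F$ | | | | | $6$ |

Table 2: $d$ as a weighted sum of biclique distances. Points inside brackets share one vertex. Every other point has its own vertex.

| weight | left side | right side |
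|---|---|---|
| $x-1/2$ | $N$ | [all others] |
| $1/2$ | $B$ | $N$, $F$, $[A\cup Y]$ |
| $y/2$ | $A$, $F$ | $Y$, $[B\cup N]$ |
| $x-y/2$ | $Y$ | [all others] |
| $(y-1)/2$ | $[B\cup N\cup F]$ | $[A\cup Y]$ |
| $(5-y)/2$ | $F$ | [all others] |

The weights are multiples of $\epsilon/2$ and sum to less than 5. After padding with zero distances, Lemma 1 applies, with $d_1$ taken from the first row. The first two rows also realize the instance $B\cup N$ alone for $x\in\{5/4,3\}$, when 4 divides $1/\epsilon$.

## The Limits of Algorithm DDisMI

Greedy starts from one point. It repeatedly adds a point with the largest total distance to those already chosen, until it has $k$ points or exhausts its input. We call it *consistent* if a fixed order of the ground set decides the first point and all ties. Starting from the most relevant feature, as in the experiments of Abbasi Zadeh et al., is consistent when ties also follow a fixed relevance order.

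**Definition 2.** A *greedy-master algorithm* with $m$ machines, multiplicity $C$, and size $s$ works as follows. Points carry distinct names in $[0,1]$.

1. Each point is independently sent to a uniformly random set of $C$ machines. Machine $\ell$ receives $T_\ell$.
2. Machine $\ell$ keeps a set $S_\ell\subseteq T_\ell$ of at most $s$ points. It may use any measurable rule that depends on $\ell,k,m,C$, the names and pairwise distances in $T_\ell$, and private randomness.
3. The master runs Greedy on $U=\bigcup_\ell S_\ell$, with any first point and any tie-breaking, and obtains $Q$.
4. The output is $Q$, or a set of at most $k$ points from a single $T_\ell$.

DDisMI takes $S_\ell=\mathrm{Greedy}(T_\ell)$ and outputs the most diverse of $Q,S_1,\dots,S_m$. Full proofs of the next two theorems are in the appendix.

**Theorem 1.** *Fix $\epsilon>0$, $C\ge1$, and $\lambda\in(0,1]$. Let $k\ge k_0(\epsilon,C)$ and $m\ge m_0(\epsilon,C,k)$. For every greedy-master algorithm of any size $s$, there is a dataset with $n=O(msk/\epsilon)$ features and $n^{O(1/\epsilon^2)}$ instances on which, with probability at least $1-\epsilon$:*

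- *the output has diversity at most $(2/5+\epsilon)\mathrm{OPT}$ under Dist;*
- *the output features are jointly independent of the label, although two features of the dataset determine it.*

*Proof sketch.* Almost every run shows each machine only background and at most one other point. A point at distance 1 from the background cannot be recognized, so it is dropped. A rule that also drops points at distance $5/4$ already loses a factor of $5/2$. Otherwise there is a threshold: points at distance $x$ are dropped, while points at distance $y=x+\epsilon$ sometimes survive.

We put the hidden points just below this threshold and many decoys just above it. A few beacons steer the master to the decoys, whose average distance is $y$. An equal mixture of hidden and visible points has average distance about $5y/2$. □

**Theorem 2.** *Let $0<\epsilon\le1/8$, $k\ge2/\epsilon$, and $m\ge C^2/\epsilon^3$. Put $\kappa=1-4^{-C}/2-7\epsilon$. In every metric space with at least $k$ points, DDisMI with consistent Greedy satisfies*

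$$\mathbb E[\mathrm{Div}(\mathrm{output})]\ge\tfrac25\kappa\,\mathrm{OPT},\qquad \mathbb E[\mathrm{Div}(Q)]\ge\tfrac14\kappa\,\mathrm{OPT}.$$

*Proof sketch.* The earlier analysis exhibits a good set inside $U$ and then loses half of its value at the master. We avoid part of this loss. The missing optimal points are replaced by a distribution $\mu$ on points that the master never selects. We then follow the master step by step, charging mainly the pairs that involve a surviving optimal point.

Two missing points are close to each other if a single machine would reject both. Up to $O(\epsilon)$, the probability that both are missing without such a machine is at most $4^{-C}$. □

## Two Design Choices

Abbasi Zadeh et al. suggest that the final comparison can be skipped in practice, and they let Greedy start from an arbitrary point. Both choices matter in the worst case.

**Theorem 3.** *Fix $\epsilon>0$ and $C$. For large $k$, and $m$ large in terms of $k$, there are metric instances on which:*

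*(a) DDisMI with a consistent Greedy has $\mathbb E[\mathrm{Div}(Q)]\le(1/4+\epsilon)\mathrm{OPT}$;*

*(b) DDisMI with a suitable deterministic, input-dependent choice of first points has $\mathbb E[\mathrm{Div}(\mathrm{output})]\le(2/7+\epsilon)\mathrm{OPT}$.*

Part (a) matches Theorem 2 for large $C$. Since $2/7<8/25$, part (b) shows that the $8/25$ guarantee needs an assumption on first points. Its proof implicitly uses that adding a rejected point does not change a machine's selection, which consistency ensures.

*Proof.* Both instances consist of a background $B$ and $O(k)$ other points. Take $m$ large and then $B$ large. With probability at least $1-\epsilon$, no machine holds two points outside $B$, and every machine holds $k$ points of each part of $B$. We argue on this event and rescale $\epsilon$ at the end.

**(a) Skipping the comparison.** Let $|A|=|N|=k$. Take the shortest-path metric with all $A$–$A$ and $A$–$B$ edges of length 1, and all $N$–$B$ edges of length 2. Order $A$ before $B$ before $N$.

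A machine that holds a point of $A$ starts there. A machine that holds a point of $N$ sees only distances equal to 2, so it keeps only background. The master starts in $A$ and, by the order, stays in $A$. Its average distance is 1, while that of $N$ is 4.

**(b) Adversarial first points.** Let $B$ have parts $B_1,\dots,B_k$, let $N=\{o_1,\dots,o_k\}$, and let $|A|=k$. Take the shortest-path metric with these edge lengths:

- $2$ inside each $B_i$;
- $2-\epsilon$ between different parts, and between $o_i$ and $B_i$;
- $1$ between $A$ and $B$, and $1+\epsilon$ inside $A$.

Add $\lceil\sqrt k\rceil$ far points, each at distance $\sqrt k/2$ from every other point. Greedy starts in $A$ when it can. Otherwise, if its input contains some $o_i$, it starts in $B_i$.

A machine that holds $o_i$ never leaves $B_i$, so all of $N$ is dropped. All far points and all of $A$ are kept. The master starts in $A$, takes the far points, and continues in $A$.

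The far points together add $1+o(1)$ to the average distance of a $k$-set. So the master obtains $2+\epsilon+o(1)$, and each machine obtains at most $2+o(1)$. Completing the far points with points of $N$ gives $7-3\epsilon-o(1)$. □

## Conclusions

For large multiplicity, consistent DDisMI is asymptotically optimal among greedy-master algorithms, and its factor is $2/5$. The information-theoretic form of its distance does not remove this barrier.

Three questions remain. Without multiplicity, we only locate the factor between $7/20$ and $2/5$. Theorem 1 does not cover machines that share randomness or inspect the feature vectors directly. Finally, our datasets use large alphabets, and features discretized into a few bins may allow a better factor.

## Appendix: Omitted Proofs

### Proof of Theorem 1

Assume that $\epsilon\le1/100$ and that $1/\epsilon$ is a multiple of 4. It suffices to prove the theorem with $O(\epsilon)$ in place of $\epsilon$.

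Instances are specified by $d$, and the algorithm sees $2\epsilon\lambda\Phi(d)$ as in Lemma 1. We omit the factor $2\epsilon\lambda$ when comparing solutions. On $[0,6]$ we have $(1-6\epsilon)t\le\Phi(t)\le t$ and $\Phi'(t)\ge1/2$. We draw the names independently and uniformly. By averaging, they can be fixed at the end.

**Choosing the instance.** Let $\delta=\epsilon/k$ and $|B|=\lceil ms/\delta\rceil$. Add to $B$ a single point at distance $\theta$ from all of $B$, and let $p(\theta)\le C$ be the expected number of machines that keep it. For $\theta=1$ all points are exchangeable, so $p(1)\le ms/(|B|+1)\le\delta$.

*Case 1: $p(x)\le\delta$ for some $x\in\{5/4,3\}$.* Use $B\cup N$ with this $x$ and $|N|=k$.

*Case 2: otherwise.* There are consecutive multiples $x<y$ of $\epsilon$ in $[1,5/4]$ with $p(x)\le\delta<p(y)$. Use Table 1 with

$$|N|=|Y|=k,\qquad |A|=\lceil4Ck/p(y)\rceil,\qquad |F|=\lceil4C\sqrt k/p(3)\rceil.$$

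Call the points outside $B$ *special*. Their number $K$ is at most $K_0=10Ck^2/\epsilon$. Set $m_0=C^2K_0^2/\epsilon$.

**What reaches the master.** With probability at least $1-\epsilon$, no machine holds two special points. A machine whose only special point is hidden has the view used to define $p(x)$. The probability that some such machine keeps its hidden point is at most $kp(x)\le\epsilon$.

Suppose neither failure occurs. Then $U\cap N=\emptyset$, and every set inside one $T_\ell$ of size at most $k$ has diversity at most $(1+O(1/k))\binom k2$. The output contains at most one hidden point, so Lemma 1 gives the claim about the label. In Case 1 we are done, because $U\subseteq B$ and $N$ has average distance at least $\frac52(1-6\epsilon)$.

In Case 2 we also need enough decoys and beacons. Fix a class $\Lambda\in\{A,F\}$, at distance $\theta$ from $B$. Let $X_\ell$ indicate that machine $\ell$ holds exactly one special point, that this point is in $\Lambda$, and that the machine keeps it. For $X=\sum_\ell X_\ell$,

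$$\mathbb EX=|\Lambda|\,p(\theta)(1-C/m)^{K-1}\in\big[\tfrac12|\Lambda|p(\theta),\ |\Lambda|p(\theta)\big].$$

The *maximal correlation* of two random variables is the supremum of the correlations between square-integrable functions of them. For a sequence of independent pairs, the maximal correlation of the two resulting vectors is the largest maximal correlation of a single pair (Witsenhausen 1975).

Let $I_{u\ell}$ indicate $u\in T_\ell$. Let $\xi_{u\ell}$ be the name of $u$ if $I_{u\ell}=1$, and blank otherwise. A mean-zero function of $\xi_{u\ell}$ is an orthogonal sum

$$\alpha(I_{u\ell}-C/m)+I_{u\ell}\,g(\text{name of }u),\qquad \mathbb Eg=0.$$

For $\ell\ne\ell'$, terms of the first kind have absolute correlation $1/(m-1)$. Terms of the second kind have absolute correlation at most $(C-1)/(m-1)$. Terms of different kinds are uncorrelated. So $(\xi_{u\ell},\xi_{u\ell'})$ has maximal correlation at most $C/(m-1)$.

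These pairs are independent over $u$, and $X_\ell$ depends only on $(\xi_{u\ell})_u$ and private coins. Hence

$$\operatorname{Var}X\le(1+C)\sum_\ell\operatorname{Var}X_\ell\le2C\,\mathbb EX.$$

Chebyshev's inequality gives $X\ge\mathbb EX/2$ except with probability $4/\sqrt k$. Each point is kept at most $C$ times, so $U$ then contains at least $k$ decoys and at least $\sqrt k$ beacons. By Markov's inequality, it contains at most $\epsilon k$ beacons, except with probability $5C/(\epsilon\sqrt k)$. For large $k$, all these events hold together with probability $1-O(\epsilon)$.

**The master's run.** Among the points of $U$, a beacon is strictly farther from any third point than a non-beacon is. So after its first point, Greedy takes all beacons in $U$.

Now compare an unchosen decoy with an unchosen point of $B\cup Y$. The decoy is farther from each beacon by at least $\Phi(3+y)-\Phi(3+x)\ge\epsilon/2$. It is at least as far from each chosen decoy, and it loses at most 3 on the first point. Since $\epsilon\sqrt k/2>3$ for large $k$, all remaining choices are decoys.

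Thus $Q$ has average distance at most $y+O(\epsilon)$. In a set of $\lfloor k/2\rfloor$ hidden and $\lceil k/2\rceil$ visible points, at least half of the pairs are mixed. Its average distance is at least $(1-6\epsilon)(2x+y/2)=\frac52y-O(\epsilon)$. Since $y\ge1$, the theorem follows. □

### Two lemmas on Greedy

From now on $d$ is an arbitrary metric. For nonnegative weight vectors $\mu,\nu$ on the points, put

$$D(\mu,\nu)=\sum_{u,v}\mu(u)\nu(v)d(u,v),$$

and let $d(\mu,\nu)$ be the corresponding weighted average. Sets and points are identified with their indicator vectors, so $D(S,S)=2\,\mathrm{Div}(S)$. Averages obey the triangle inequality. We write $t_+=\max(t,0)$.

Let the master choose $q_1,\dots,q_k$, let $Q_i=\{q_1,\dots,q_i\}$, and put $V=D(Q,Q)/(k(k-4))$. If $z,z'$ are distributions on $U\setminus Q_i$, then for $t<i$ the greedy rule gives

$$D(q_{t+1},Q_t)\ge\tfrac12\big(D(z,Q_t)+D(z',Q_t)\big)\ge\tfrac t2\,d(z,z').$$

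Summing over $t$ gives

$$D(Q_i,Q_i)\ge\tfrac12i(i-1)\,d(z,z').\tag{1}$$

In particular, $d(z,z')\le2V$ for distributions on $U\setminus Q$.

**Lemma 2 (the master).** *Let $\mu$ be a distribution on $U\setminus Q$, and let $\sigma\ge0$ satisfy $d(u,\mu)\ge\sigma/2$ for every point $u$. Let $P\subseteq U$ have $ak\le k$ points. Put $b=1-a$ and $\gamma=(b-a)_+^2/2$. Then*

$$\Psi:=D(P,P)+2bk\,D(P,\mu)\le k^2\big[(\tfrac52-2b+\gamma)V-\gamma\sigma\big].$$

*Proof.* Since $D(q_{t+1},Q_t)\ge D(\mu,Q_t)\ge t\sigma/2$, we have $\sigma\le2V$.

A *reserve* at time $i$ is a set $R\subseteq U\setminus Q_i$ together with $j=k-i-|R|\ge0$ copies of $\mu$. Write $Z=R+j\mu$. For a function $G$ with $G(\emptyset,0)=0$, define

$$\Pi=D(Q_i,Q_i)+2D(Q_i,Z)+G(R,j).$$

At time $k$, this equals $D(Q,Q)$.

When Greedy adds $q=q_{i+1}$, we remove one unit $z$ from the reserve. If $q\in R$, we remove $q$. Otherwise we remove a copy of $\mu$ or a uniformly random point of $R$. Since $D(q,Q_i)\ge D(z,Q_i)$, the first two terms of $\Pi$ grow by at least $2D(q,Z-z)$. Call this amount the *budget*. If the expected drop in $G$ never exceeds the expected budget, then $\mathbb E\Pi$ never decreases. We use three choices of $G$.

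**Step 1.** *If $R\subseteq U\setminus Q_i$ is nonempty and $|R|\ge(k-i)/2$, then $d(R,\mu)\le2V$.*

For $i=k$, this follows from (1). Otherwise, by averaging over subsets, assume $|R|=\lceil(k-i)/2\rceil$, so that $j=\lfloor(k-i)/2\rfloor$. Use $G=2(j-1)_+D(R,\mu)$. Each step falls in one of three cases.

- If $q\in R$, the drop is $2(j-1)_+d(q,\mu)$, which is within budget.
- If $q\notin R$ and $j>|R|$, remove a copy of $\mu$. The drop is at most $2D(R,\mu)\le2D(q,R)+2|R|\,d(q,\mu)$, which is within budget.
- If $q\notin R$ and $j\le|R|$, remove a random point. The expected drop is $2(j-1)_+d(R,\mu)$. This is at most $2(|R|-1)d(q,R)+2j\,d(q,\mu)$, the expected budget.

By (1) and the triangle inequality, the initial potential is at least

$$\big[\tfrac12i(i-1)+2ij+2j(j-1)\big]\,d(R,\mu).$$

With $k'=i+2j\ge k-1$, the bracket is at least $k'(k'-2)/2\ge k(k-4)/2$. This proves Step 1.

**Step 2.** *If $(R,j)$ is a reserve at time $i$ with $r=|R|\ge\max(j,1)$, then*

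$$D(Q,Q)\ge D(Q_i,Q_i)+2D(Q_i,Z)+\big(r^2-\tfrac12(r-j)^2\big)d(R,R)+j(j-1)\,d(R,\mu).\tag{2}$$

Keep $r$ fixed while $R$ and $j$ shrink, and use

$$G=w_jD(R,R)+\frac{j(j-1)}rD(R,\mu),\qquad w_j=1-\tfrac12(1-j/r)^2.$$

The right side of (2) is the initial potential. Again there are three cases.

- If $q\in R$, the drop is $2w_jD(q,R)+\frac{j(j-1)}r\,d(q,\mu)$. It is within budget because $w_j\le1$ and $j\le r$.
- If $q\notin R$ and $j\ge1$, remove a copy of $\mu$. With $\theta=(j-1)/r$, the drop is at most $(1-\theta)D(R,R)/r+2\theta D(R,\mu)$. We have $D(R,R)\le2rD(q,R)$ and $D(R,\mu)\le D(q,R)+r\,d(q,\mu)$. So the drop is at most $2D(q,R)+2(j-1)d(q,\mu)$, the budget.
- If $q\notin R$ and $j=0$, remove a random point. The expected drop is $D(R,R)/|R|\le2(|R|-1)d(q,R)$, the expected budget.

**Step 3: the case $a\le1/2$.** Start at time 0 with the reserve $(P,bk)$ and $G=D(R,R)+2jD(R,\mu)$. The initial potential is $\Psi$. While $j>|R|$, remove $q$ if $q\in R$, and a copy of $\mu$ otherwise.

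In the first case the drop equals the budget. In the second case the drop is $2D(R,\mu)$, so the unspent budget is at least

$$2(j-1-|R|)\,d(q,\mu)\ge(j-1-ak)_+\,\sigma.$$

This phase ends with $j=|R|=r$ for some $r\le ak$. At that moment,

$$\Pi\ge\Psi+\binom{(b-a)k}2\sigma\ge\Psi+\gamma k^2\sigma-kV.$$

If $r\ge1$, Steps 2 and 1 give

$$D(Q,Q)\ge\Pi-r(r+1)\,d(R,\mu)\ge\Pi-2r(r+1)V.$$

If $r=0$, then $D(Q,Q)=\Pi$. In both cases,

$$\Psi+\gamma k^2\sigma\le\big[k(k-4)+k+2ak(ak+1)\big]V\le(1+2a^2)k^2V.$$

Finally, $1+2a^2=\frac52-2b+\gamma$.

**Step 4: the case $a>1/2$.** Here $\gamma=0$. Put $j=bk$, $\alpha=d(P,P)$, and $\varphi=d(P,\mu)$. Step 1 gives $\varphi\le2V$. Step 2 at time 0 gives

$$k(k-4)V\ge(\tfrac12-b^2)k^2\alpha+j(j-1)\varphi.\tag{3}$$

Since $\alpha\le2\varphi$ and $j\le k/2$, the right side is at least $(3k^2/8-k/4)\alpha$. Hence $\alpha\le3V$. Combining (3) with $\Psi=a^2k^2\alpha+2abk^2\varphi$ yields

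$$\begin{aligned}\Psi&\le k(k-4)V+\tfrac12(a-b)^2k^2\alpha+\big((2ab-b^2)k^2+j\big)\varphi\\&\le\big[1+\tfrac32(a-b)^2+4ab-2b^2\big]k^2V=(\tfrac52-2b)k^2V.\qquad\square\end{aligned}$$

For the rest of the appendix, adopt the assumptions of Theorem 2 and put

$$V'=\frac{2\,\mathrm{Div}(Q)}{(1-4\epsilon)k^2},\qquad W=\frac{2\,\mathrm{Div}(\mathrm{output})}{(1-4\epsilon)k^2}.$$

Then $V\le V'\le W\le2V'$. The last inequality is the Birnbaum–Goldman theorem applied to $U$.

Machine $\ell$ *rejects* a point $o$ if $o\notin\mathrm{Greedy}(T_\ell\cup\{o\})$. By consistency, its run is then the same with or without $o$, and it selects $k$ points. Call the machine *depleted* if $|S_\ell\cap Q|>\epsilon^2k$. Each point of $Q$ lies on $C$ machines, so at most $C/\epsilon^2\le\epsilon m$ machines are depleted.

**Lemma 3 (one machine).** *Let $0\le\beta\le1/4$. If machine $\ell$ is not depleted and $|S_\ell|=k$, there is a distribution $\mu_\ell$ on $S_\ell\setminus Q$ such that every point $o$ rejected by $\ell$ satisfies*

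$$d(o,\mu_\ell)\le(1-\beta)W+\beta\,d(\mu_\ell,\mu_\ell).$$

*Proof.* Let $f_i$ be the diversity of the first $i$ points chosen by the machine. Put $i_0=\lceil\epsilon k\rceil\in[2,2\epsilon k]$ and $\tau=2f_k/(k(k-i_0))$. We claim that some $i$ with $i_0\le i<k$ satisfies

$$f_{i+1}-f_i\le2\beta f_i/i+(1-\beta)\tau i.\tag{4}$$

Suppose not. The bound $f_i\ge\tau i(i-i_0)/2$ holds at $i=i_0$. Whenever it holds at $i$, we get

$$f_{i+1}>\tau\big[\tfrac12i(i-i_0)+i-\beta i_0\big]\ge\tfrac12\tau(i+1)(i+1-i_0),$$

because $\beta i_0\le(i_0-1)/2$. At $i+1=k$, this contradicts the definition of $\tau$.

Take $i$ as in (4), and let $\nu$ be uniform on the first $i$ points. For a rejected point $o$, the greedy rule gives

$$d(o,\nu)\le(f_{i+1}-f_i)/i\le\beta\,d(\nu,\nu)+(1-\beta)\tau.$$

Write $\nu=(1-\eta)\mu_\ell+\eta\mu'$, where $\mu_\ell$ is supported outside $Q$ and $\mu'$ inside $Q$. Since the machine is not depleted, $\eta\le\epsilon$. Put $r=d(o,\mu_\ell)$ and $r'=d(o,\mu')$. The triangle inequality through $o$ gives

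$$d(\nu,\nu)\le(1-\eta)^2d(\mu_\ell,\mu_\ell)+2\eta(1-\eta)r+2\eta r'.$$

Since $d(o,\nu)=(1-\eta)r+\eta r'$ and $2\beta\le1$, it follows that

$$(1-\eta)^2\big(r-\beta\,d(\mu_\ell,\mu_\ell)\big)\le(1-\beta)\tau.$$

Finally, $\tau/(1-\eta)^2\le W$, because $(1-2\epsilon)(1-\epsilon)^2\ge1-4\epsilon$. □

### Proof of Theorem 2

Fix an optimal set $O$. Let $P=O\cap U$, with $a,b,\gamma$ as in Lemma 2. Call a point of $O\setminus U$ *lost* if only depleted machines reject it. Let $N$ consist of the other points of $O\setminus U$, and let $O'=P\cup N$.

Call an ordered pair in $N\times N$ *split* if no undepleted machine rejects both of its points. Let $\Delta$ be the total distance of the split pairs. We first show that every run satisfies

$$D(O',O')-\Delta/2\le k^2\min\{\tfrac52W,\ 4V'\}.\tag{5}$$

**A bound for every run.** If $N=\emptyset$, the left side is at most $2D(Q,Q)$ by the Birnbaum–Goldman theorem, and (5) holds. Otherwise $b>0$, and we apply Lemma 3 with $\beta=\gamma/(2b)\le1/4$.

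For each $e=(o,o')\in N\times N$, choose undepleted machines $\ell$ and $\ell'$ that reject $o$ and $o'$, respectively. Take $\ell=\ell'$ unless $e$ is split. Define

$$\mu_e=\frac{\mu_\ell+\mu_{\ell'}}2,\qquad \sigma_e=\max\Big\{\frac{d(\mu_\ell,\mu_\ell)+d(\mu_{\ell'},\mu_{\ell'})}2,\ d(\mu_\ell,\mu_{\ell'})\Big\},$$

and $\rho_e=(1-\beta)W+\beta\sigma_e$. Lemma 3 gives

$$d(o,\mu_\ell)+d(o',\mu_{\ell'})\le2\rho_e.$$

So $d(o,o')\le2\rho_e$ if $e$ is not split. By (1), $\sigma_e\le2W$, which implies $\sigma_e\le2\rho_e$. So $d(o,o')\le2\rho_e+\sigma_e\le4\rho_e$ if $e$ is split.

Let $\mu,\sigma,\rho$ be the averages of $\mu_e,\sigma_e,\rho_e$ over $e$. We have just shown that

$$D(N,N)-\Delta/2\le2|N|^2\rho.$$

The triangle inequality also gives $d(u,\mu)\ge\sigma/2$ and $d(u,N)\le d(u,\mu)+\rho$ for every point $u$. Using $|N|\le bk$, and then Lemma 2 with $2b\rho=(2b-\gamma)W+\gamma\sigma$, we get

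$$D(O',O')-\Delta/2\le\Psi+2bk^2\rho\le k^2\big[(\tfrac52-2b+\gamma)V'+(2b-\gamma)W\big].$$

Since $0\le2b-\gamma\le3/2$ and $V'\le W\le2V'$, this proves (5).

**Lost points are rare.** The set of machines that reject $o$ is determined by the placement of the other points. If $o$ is lost, this set has at most $\epsilon m$ members and contains every machine that holds $o$. Hence $o$ is lost with probability at most $\epsilon$.

**Split pairs are rare.** Fix distinct $o,o'\in O$, and condition on the placement of all other points. Let $\Gamma$ be the set of machines that would reject $o$ if $o'$ were absent. Define $\Gamma'$ symmetrically. Let $M,M'$ be the random sets of machines that receive $o,o'$. They intersect with probability at most $C^2/m\le\epsilon^3$.

Suppose that they are disjoint and the pair is split. Then $M\subseteq\Gamma$ and $M'\subseteq\Gamma'$. Every machine of $\Gamma\cap\Gamma'$ outside $M\cup M'$ rejects both points, so it is depleted. Therefore

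$$|\Gamma|+|\Gamma'|\le m+\epsilon m+2C\le(1+t)m,\qquad t=\epsilon+2\epsilon^3.$$

This inequality depends only on the conditioning. When it holds,

$$\Pr[M\subseteq\Gamma,\ M'\subseteq\Gamma']\le\Big(\frac{|\Gamma||\Gamma'|}{m^2}\Big)^C\le\Big(\frac{1+t}2\Big)^{2C}\le4^{-C}+t.$$

The last step holds because, on $[0,1/3]$, the derivative in $t$ is at most $C(2/3)^{2C-1}\le1$. So the pair is split with probability at most $4^{-C}+2\epsilon$.

**Conclusion.** By linearity of expectation,

$$\mathbb E\big[D(O',O')-\Delta/2\big]\ge\big(1-4^{-C}/2-3\epsilon\big)\cdot2\,\mathrm{OPT}.$$

Combine this with (5) and the definitions of $W$ and $V'$. Since $(1-4\epsilon)(1-4^{-C}/2-3\epsilon)\ge\kappa$, both claims follow. □
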